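# Exact Lifted Inference Below the Induced Lifted Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based lifted inference evaluates a statistical relational model by enumerating counting assignments. Smith and Gogate bounded its cost by the number of assignments to the largest cluster of a lifted And/Or schematic. For domains of size $n$ this is $\Theta(n^e)$, where $e$ depends on the schematic. We show that the exponent can be lowered for any number of logical variables per clause, any number of domains and any tree shape. For every schematic with $e\ge2$, apart from one configuration of decomposers that we describe, exact inference costs $O(n^{e-\varepsilon})$. On a single domain with bounded clause width, the saving in the exponent is a constant fraction of $e$ when branching is bounded, and $e^{1-o(1)}$ in general. The proof writes count vectors in a positional system with a different lattice basis for each digit, and then applies recent algorithms for generalized matrix products. For a single cluster with rational weights, a second and self-contained method gives the exponents $4e/5+O(1)$ for three-variable clauses and $9e/10+O(1)$ for four-variable clauses.

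## 1 Introduction

Lifted inference, introduced by Poole [11], treats interchangeable entities as a group. Search-based algorithms such as probabilistic theorem proving [6] branch on how many entities receive each combination of truth values. Their running time is then polynomial in the domain size, but the degree can be large: $r$ unary predicates that are counted together contribute $2^r-1$ to it.

Taghipour et al. [14] bounded this degree using first-order decomposition trees. Smith and Gogate [13] gave a sharper analysis using lifted And/Or schematics. Their Theorem 4.1 bounds time and space by the number of search leaves generated by the largest cluster, which they call the induced lifted width. Later reductions of the degree concern two-variable models, whose partition function is a sum with pairwise interactions [2]. Cell graphs [15] and boundary profiles [17] save work when many of these interactions coincide or are trivial, but otherwise they still visit every count vector. We know of no published method that lowers the degree for general schematics.

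Two features make this difficult. A clause with many variables couples many counts, and a cluster exchanges unstructured tables with its neighbours. We make the following contributions:

1. We reduce the computation at a cluster to generalized matrix products, which can now be computed faster than by enumeration [1, 3, 5]. Splitting the variables of a low-degree objective into groups is due to Williams [16] and Lincoln et al. [10]. That idea alone handles an isolated cluster with many more counts than variables per clause. To handle small clusters and their neighbours, we split the *digits* of the count vector instead, with a separate basis for each digit.
2. We improve Theorem 4.1 of [13] by a polynomial factor, and quantify the saving in terms of the schematic (Theorem 4.4). The exceptions are schematics of degree at most one, and those in which an Or node that counts over a decomposed variable has a context of maximum dimension.
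3. For rational weights and at most five variables per clause, we obtain explicit exponents by an arithmetic argument that does not use [1, 3, 5] (Theorem 5.1).

All proofs appear in the supplementary material at the end of the paper.

## 2 Background and Terminology

**Markov Logic Networks.** A Markov logic network [12] is a set of clauses $f$ with weights $w_f$. Put $\lambda_f=\exp(w_f)$. The partition function is $Z=\sum_{\mathbf x}\prod_f\lambda_f^{n_f(\mathbf x)}$, where $n_f(\mathbf x)$ counts the true groundings of $f$ in the world $\mathbf x$. Throughout, $d\ge1$ bounds the number of logical variables in a clause and the arity of a predicate.

**Lifted And/Or Schematics.** A schematic [13] is a rooted tree that guides lifted search, as a pseudotree guides And/Or search [4]. Entities are divided into *blocks* whose members are interchangeable and are counted together. These are the dependent counting paths of [13].

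An Or node assigns truth values to a predicate while one argument ranges over a block. Its other arguments are fixed, and its truth value may be known from evidence. An And node holds clauses and multiplies the values of its children. An edge below an And node may carry a *decomposer*, which makes one independent copy of the subtree for each entity of a block.

We call an Or node with unknown value a *single-entity node* if it counts over a decomposed variable, and a *counting node* otherwise.

**Count Vectors.** Let $X$ be a set of counting nodes, $r_b$ of which count over block $b$. Block $b$ has $2^{r_b}$ *cells*, one for each truth assignment to these nodes. A *count vector* $k$ assigns a nonnegative integer to each cell, so that each block sums to its size. Let $K(X)$ be the set of count vectors, and write $k!=\prod_i k_i!$.

Let $L(X)$ be the lattice of integer vectors that sum to zero on every block. Its rank is the *dimension*
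$$e(X)=\sum_b\,(2^{r_b}-1).$$
For $Y\subseteq X$, merging cells defines a surjective linear *projection* $L(X)\to L(Y)$. The same rule maps $K(X)$ to $K(Y)$.

The *context* $Y(v)$ of a node $v$ is the set of counting nodes strictly above $v$ that occur in a clause at or below $v$. The *cluster* of $v$ is $Y(v)$, together with $v$ if it is a counting node. Let $e(S)$ be the largest dimension of a cluster of the schematic $S$. When the blocks have size $\Theta(n)$, the bound of [13, Theorem 4.1] is $\Theta(n^{e(S)})$.

**Cost.** The schematic and its weights are fixed, and the input is the list of block sizes, each at most $n$. Constant factors may depend on the model, and $\tilde O$ hides powers of $\log n$. Except in Section 5, the $\lambda_f$ are positive rationals.

The bound of [13] charges one unit per arithmetic operation. Accordingly, the *cost* of inference is the word RAM time needed to compute $Z$ modulo a prime $p>n$ that has $O(\log n)$ bits and divides no numerator or denominator of a $\lambda_f$. It also bounds the space. After multiplication by a known denominator, $Z$ is an integer of $O(n^d)$ bits, so $O(n^d)$ primes determine it exactly. This factor accounts for the length of the numbers, and is omitted from both the old bound and the new one.

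**Generalized Matrix Products.** For $x=(x_1,\dots,x_J)\in[N]^J$, let $x_{-j}$ denote $x$ with $x_j$ deleted. We use the following recent result.

**Theorem 2.1** ([1, 5]) *For every $J\ge3$ there is $\gamma_J\in(0,1]$ with the following property. Given $0/1$ arrays $A_1,\dots,A_{J-1}$ indexed by $[N]^{J-1}$, the integers*
$$U(x_{-J})=\sum_{x_J\in[N]}\ \prod_{j<J}A_j(x_{-j})\tag{1}$$
*can be computed for all $x_{-J}$ in total time $O(N^{J-\gamma_J})$.*

For $J=3$ this is matrix multiplication. Fischer [5, Theorem 2.1] treats the scalar version, which counts hypercliques. Alman et al. [1] also obtain the product (1), known as the $k$-wise matrix product. See [3] for $J=4$ and [18] for further bounds.

## 3 Pieces of a Schematic

We evaluate a schematic in connected parts. The value $Z_v$ that the search returns at a node $v$ depends on a count vector $y\in K(Y(v))$ and on a *tag*. The tag records the values of the single-entity nodes above $v$, and the cell of the entity chosen at each decomposer above $v$. There are $O(1)$ tags, and we usually omit them.

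**Definition** A *piece* $P$ is a connected set of nodes such that no Or node of $P$ with unknown value lies below a decomposer edge internal to $P$. Let $v_0$ be its top node, and let $v_1,\dots,v_g$ be the nodes outside $P$ whose parents are in $P$. The *interfaces* of $P$ are the contexts $Y_j=Y(v_j)$ for $0\le j\le g$. We write $X$ for the union of $Y_0$ with the counting nodes of $P$, put $e(P)=e(X)$, and let $\pi_j$ be the projection from $X$ to $Y_j$.

**Lemma 3.1** *For each tag, $Z_{v_0}(y)$ is a sum of $O(1)$ expressions of the form*
$$y!\sum_{k\in K(X):\ \pi_0k=y}\ \frac1{k!}\ \prod_{f\in P}\lambda_f^{\,n_f(k)}\ \prod_{j=1}^gF_j(\pi_jk).\tag{2}$$
*Here each $n_f$ is a fixed integer polynomial of degree at most $d$, and each entry of $F_j$ is obtained from the table $Z_{v_j}$ with $O(\log n)$ multiplications.*

Our saving comes from directions in which $k$ can move without changing some of the tables.

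**Definition** For $h\ge1$, the *slack* $s_h(P)$ is the largest $s$ for which the interfaces can be divided into at most $h$ groups so that, in each group, the projections have a common kernel of rank at least $s$ in $L(X)$. If $e(P)\le1$ we set $s_h(P)=0$.

**Definition** A schematic $S$ is *regular* if no single-entity node has a context of dimension $e(S)$. Its *canonical partition* joins a node to its parent exactly when the context of that node has dimension $e(S)$.

Every schematic without single-entity nodes is regular. This includes all schematics treated in Sections 4.2 and 4.3.1 of [13].

**Lemma 3.2** *If $S$ is regular and $e(S)\ge1$, every part of its canonical partition is a piece with $e(P)\le e(S)$, and every interface has dimension less than $e(S)$.*

## 4 Complexity Analysis

Enumerating the terms of (2) for all $y$ costs $\tilde O(n^{e(P)})$. To apply Theorem 2.1, we must describe $k$ by $J$ independent indices so that every factor ignores at least one of them.

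**4.1 A Basis for Each Digit.** The subspaces ignored by different factors may overlap, and there may be more of them than there are dimensions. We separate them by placing them at different scales.

**Lemma 4.1** *Let $W_1,\dots,W_J$ be kernels of fixed integer linear maps on $L(X)$, each of rank at least $t\ge1$. Let $B=\lceil n^{1/J}\rceil$. There are fixed integer matrices $M_j$, each with $t$ columns lying in $W_j$, and a set $\mathcal A$ of $O(B^{J(e(X)-t)})$ integer vectors, such that the vectors*
$$k=a+\sum_{j=1}^JB^{j-1}M_jx_j,\qquad a\in\mathcal A,\quad x_j\in\{0,\dots,B-1\}^t,\tag{3}$$
*are distinct and include all of $K(X)$. They have the correct block sums and entries of size $O(n)$. The set $\mathcal A$ can be listed in time $O(|\mathcal A|)$.*

**Example** Consider the clause $R(u)\vee R(u')\vee T(v)\vee T(v')$ over two blocks. If $\alpha$ atoms of $R$ and $\beta$ atoms of $T$ are false, the clause contributes $\lambda^{-\alpha^2\beta^2}$, up to a factor independent of $\alpha$ and $\beta$. This involves both counts, so no grouping of whole counts helps. After substituting (3) with $J=5$, every monomial of $\alpha^2\beta^2$ omits one of $x_1,\dots,x_5$.

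**4.2 Evaluating a Piece.** We devote one digit to each group of interfaces and two digits to the factorials. We also use more than $d$ digits in total. Put
$$J=\max\{d+1,\,h+2\},\qquad \eta(d,h)=\frac{\gamma_J}{4J}.$$
Algorithm 1 summarizes the procedure.

---

**Algorithm 1** Function evalPiece

1. **Input:** an expression (2) and a grouping of its interfaces
2. **Output:** its value for every $y$
3. Choose $W_1,\dots,W_J$ with $W_J\subseteq\ker\pi_0$, and set the output table to zero.
4. **For** each $a\in\mathcal A$:
   - write the summand at (3) as $A_1(x_{-1})\cdots A_J(x_{-J})$;
   - compute the product $U$ of (1);
   - for each $x_{-J}$, add $A_J(x_{-J})U(x_{-J})$ to the entry $\pi_0k$, if that entry exists.
5. Multiply each entry $y$ by $y!$ and **return** the table.

---

**Lemma 4.2** *Given the tables $Z_{v_1},\dots,Z_{v_g}$, the table $Z_{v_0}$ can be computed at cost $\tilde O\big(n^{e(P)-\eta(d,h)s_h(P)}\big)$.*

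**4.3 Bounding the Slack.** The slack can be estimated directly from the interfaces.

**Lemma 4.3** *Let $P$ be a piece with $e=e(P)\ge2$.*

1. *If $P$ has at most $h$ interfaces, then $s_h(P)=e-\max_je(Y_j)$.*
2. *If every interface is a proper subset of $X$, then $s_e(P)\ge1$.*
3. *If every interface is a proper subset of $X$, and all nodes of $X$ count over one block, then $s_h(P)\ge\frac12e^{1-1/h}$ for every $h$.*

**4.4 Overall Complexity.** We can now state the main result.

**Theorem 4.4** *For every schematic $S$, every partition of $S$ into pieces and every $h\ge1$, exact inference has time and space cost*
$$\tilde O\Big(\max_P\ n^{\,e(P)-\eta(d,h)\,s_h(P)}\Big).$$
*In particular, let $S$ be regular with $e=e(S)\ge2$.*

**(a)** *The cost is $O(n^{e-\varepsilon})$, where $\varepsilon>0$ depends only on $d$ and $e$.*

**(b)** *If each canonical piece has at most $h$ interfaces, and $\sigma$ is the largest dimension of an interface, the cost is $\tilde O(n^{e-\eta(d,h)(e-\sigma)})$. If in addition all counting nodes count over one block, the cost is $\tilde O(n^{(1-\eta(d,h)/2)e})$.*

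**(c)** *If all counting nodes count over one block, then for every $\delta>0$ the cost is $\tilde O(n^{e-ce^{1-\delta}})$, where $c>0$ depends only on $d$ and $\delta$.*

Single nodes are pieces, so the general bound need never have a larger exponent than that of [13]. In (b), any algorithm that writes out the interface tables needs time $\Omega(n^\sigma)$ when the blocks have size $\Theta(n)$. Among such algorithms, our saving in the exponent is therefore optimal up to the factor $\eta(d,h)$.

## 5 An Application: Explicit Exponents for Rational Weights

Suppose that $w_f=c_fw$ for fixed integers $c_f$ and a real number $w$. This holds whenever the weights are rational, and also when they are all equal. Put $E=\sum_fc_fn_f$. For a schematic consisting of one piece, (2) is a known multiple of $\sum_jD_j\exp(wj)$, where
$$D_j=\sum_{k\in K(X):\ E(k)=j}\frac1{k!}.$$
The numbers $D_j$ thus represent the partition function exactly, for all $w$ at once.

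Kuželka [9] computes such count distributions by evaluation at roots of unity. We use many different orders, chosen so that the hardest terms of $E$ vanish on arithmetic progressions. Hiary [7] lowers the degree of a phase in a similar way when computing character sums to a power-full modulus.

**Theorem 5.1** *Let $E$ be a fixed integer polynomial of degree at most $d$, and let $e=e(X)$. All the numbers $D_j$ can be computed exactly and deterministically in $O(n^{\theta e+c})$ bit operations, where $c$ is an absolute constant and*
$$\theta=\tfrac45\ \ (d=3),\qquad\theta=\tfrac9{10}\ \ (d=4),\qquad\theta=\tfrac{15+\omega}{18}\ \ (d=5).$$
*Here $\omega<3$ is the exponent of matrix multiplication. For $d=3$, the value $\theta=7/8$ can be achieved in space $O(n^c)$.*

For comparison, dividing the counts into four groups and using the exponent $3.8403$ reported in [18] for $J=4$ would give $\theta\approx0.96$ at $d=3$.

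Theorem 5.1 also applies inside a larger schematic. Fix the counts of the union $Y$ of the interfaces of a piece, and treat the cells of $Y$ as blocks. The exponent for that piece becomes $e(Y)+\theta\,(e(P)-e(Y))+O(1)$.

## 6 Conclusions and Future Work

The induced lifted width measures the size of the lifted search space. We have shown that, for every regular schematic of dimension at least two, exact inference is polynomially cheaper than traversing that space. The results are asymptotic, and we make no claim about practical running times.

Three questions remain open:

- Can the regularity condition be removed? Without it, a sum depending on the whole count vector is raised to a large power, and our factorization fails.
- Can the saving in Theorem 4.4(c) be made a constant fraction of $e$?
- Can the savings be made independent of $d$?

---

# Supplementary Material

## A Correctness of the Decomposition into Pieces

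**Proof of Lemma 3.1:** Fix the tag and a ground assignment to $Y_0$ with count vector $y$. No unknown Or node of $P$ lies below an internal decomposer, so distributivity moves all summations of $P$ to its top. The single-entity nodes give $O(1)$ summands, and we fix one. Exactly $y!/k!$ assignments to the counting nodes of $P$ extend the given assignment and have count vector $k$, provided $\pi_0k=y$. What remains is a product over clauses and child subtrees.

Consider a clause $f$ of $P$. The variables decomposed above $v_0$ are fixed, and each literal with unknown value contains at most one other variable. Hence either no grounding is false, or a grounding is false exactly when each remaining variable takes its value in a specified union of cells. The numbers of all groundings and of false groundings are therefore products of at most $d$ sums of counts, or zero. Their difference is $n_f(k)$.

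Now suppose that $c\ge0$ decomposer edges lie between $v_0$ and $v_j$. The subtree at $v_j$ contributes one factor for each choice of entities at these edges. All nodes of $Y_j$ lie above these edges, and the factor depends on the entities only through their cells $i_1,\dots,i_c$ with respect to $Y_j$. The contribution is thus $F_j(\pi_jk)$, where
$$F_j(y')=\prod_{i_1,\dots,i_c}Z_{v_j}(y';i_1,\dots,i_c)^{\,y'_{i_1}\cdots y'_{i_c}}.$$
For $c=0$ this means $F_j=Z_{v_j}$. Repeated squaring evaluates each entry with $O(\log n)$ multiplications. ∎

**Proof of Lemma 3.2:** Let $v$ be a node of a part other than its top node. Its context has dimension $e(S)$. It is not a counting node, since its cluster would then have dimension greater than $e(S)$. By regularity it is not a single-entity node.

So only the top node can be an unknown Or node, and the part is a piece. Its set $X$ is the cluster of the top node, which gives $e(P)\le e(S)$. Each interface is either the empty context of the root or the context of a node that was not joined to its parent. In both cases its dimension is less than $e(S)$. ∎

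## B Proof of Correctness and Complexity for Algorithm evalPiece

**B.1 The Digit Expansion.**

**Proof of Lemma 4.1:** Write $L=L(X)$ and $e=e(X)$. Since $W_j$ is a kernel, $L/W_j$ is torsion-free. Hence $L$ has a basis $b_{j,1},\dots,b_{j,e}$ whose first $t$ vectors lie in $W_j$. Let these $t$ vectors be the columns of $M_j$. The set
$$\mathcal D_j=\Big\{\sum_{i=1}^ec_ib_{j,i}\ :\ 0\le c_i<B\Big\}$$
contains exactly one representative of each class of $L/BL$.

Given $z\in L$, subtract its representative in $\mathcal D_1$ and divide by $B$. Repeat with $\mathcal D_2,\dots,\mathcal D_J$. This yields a unique expansion
$$z=\sum_{j=1}^JB^{j-1}z_j+B^Jz',\qquad z_j\in\mathcal D_j,\quad z'\in L.$$

Fix $k^*\in K(X)$ and take $z=k-k^*$ with $k\in K(X)$. Then $\|z\|_\infty\le n\le B^J$, and the sum over $j$ has norm $O(B^J)$. So $\|z'\|_\infty\le C$ for a constant $C$.

Let $\mathcal A$ consist of the vectors $k^*+\sum_jB^{j-1}z_j+B^Jz'$ in which $\|z'\|_\infty\le C$ and the first $t$ coefficients of every $z_j$ are zero. There are $O(B^{J(e-t)})$ of them, and they can be listed directly. Formula (3) restores the omitted coefficients, so it covers $K(X)$. Uniqueness of the expansion gives distinctness. All the vectors lie in $k^*+L$ and have entries of size $O(B^J)=O(n)$. ∎

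**B.2 The Factorials.**

**Lemma B.1** *If $e=e(X)\ge2$, the cells can be coloured with two colours so that, for each colour, the vectors of $L(X)$ vanishing on that colour form a lattice of rank at least $e/4$.*

**Proof:** In a block with $q\ge4$ cells, give half the cells each colour. This contributes $q/2-1\ge(q-1)/3$ to both ranks. Suppose $b$ blocks have exactly two cells. Give each of them a single colour, dividing them as evenly as possible. This contributes at least $\lfloor b/2\rfloor$ to both ranks. Colour the one-cell blocks arbitrarily.

Both ranks are at least $(e-b)/3+\lfloor b/2\rfloor$. If $b\ne1$, this is at least $e/3$. If $b=1$, then $e\ge2$ forces a block with at least four cells, so $e\ge4$ and $(e-1)/3\ge e/4$. ∎

**B.3 The Cost of a Piece.**

**Proof of Lemma 4.2:** Write $e=e(P)$ and $s=s_h(P)$. If $s=0$, enumerate the terms of (2). Otherwise $e\ge2$, and we put $t=\lceil s/4\rceil$. Each $\ker\pi_j$ has rank at least $s$, so each interface table has $O(n^{e-s})$ entries. Preparing the $F_j$, and initializing and rescaling the output, are therefore within the claimed bound.

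*Choice of lattices.* Take the common kernels of the groups in an optimal grouping, and the two lattices of Lemma B.1. Add copies of $L(X)$ until there are $J$ lattices. All have rank at least $t$, since $s\le e$. Order them so that $W_J\subseteq\ker\pi_0$, and apply Lemma 4.1.

*Extending the summand.* We work in $\mathbb F_p$. Put $u(z)=1/z!$ for $0\le z\le n$, and $u(z)=0$ otherwise. Extend each $F_j$ by zero outside $K(Y_j)$, and replace $1/k!$ by $\prod_iu(k_i)$. Powers of $\lambda_f$ are defined for all integer exponents, because $\lambda_f$ is invertible. A vector (3) outside $K(X)$ has a negative entry and contributes zero. We may therefore sum over all vectors (3).

*Factorization.* Fix $a\in\mathcal A$. The summand has three kinds of factors.

- The factor $F_j(\pi_jk)$ does not depend on $x_l$ when $W_l\subseteq\ker\pi_j$. The group containing $Y_j$ supplies such an $l$.
- The factor $u(k_i)$ does not depend on $x_l$ when $W_l$ vanishes on the colour of cell $i$.
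- After substituting (3), $n_f(k)$ is a sum of $O(1)$ integer multiples of monomials of degree at most $d<J$. Each monomial omits some $x_l$. So $\lambda_f^{n_f(k)}$ is a product of $O(1)$ factors, each omitting some $x_l$.

Assign each factor to one index $l$ that it omits, and let $A_l(x_{-l})$ be the product of the factors assigned to $l$. Put $N=B^t$. All exponents have $O(\log n)$ bits, so these arrays can be filled in time $\tilde O(N^{J-1})$.

*Summation.* Represent the entries by integers in $[0,p)$ and expand them in binary. By multilinearity, (1) reduces to $O(\log^{J-1}n)$ products of $0/1$ arrays. Theorem 2.1 then computes $U$ modulo $p$ in time $\tilde O(N^{J-\gamma_J})$. Neither $A_J$ nor $\pi_0k$ depends on $x_J$. Hence Algorithm 1 adds every summand exactly once, to the correct entry.

*Total.* The time spent over all $a\in\mathcal A$ is
$$\tilde O\big(B^{J(e-t)}\cdot B^{t(J-\gamma_J)}\big)=\tilde O\big(B^{Je-\gamma_Jt}\big)=\tilde O\big(n^{e-\gamma_Jt/J}\big).$$
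Since $t\ge s/4$, the lemma follows. ∎

## C Overall Complexity

**Proof of Lemma 4.3:** For the first claim, put each interface in its own group. The kernel of $\pi_j$ has rank $e-e(Y_j)$, and merging groups cannot increase a common kernel.

For the second claim, choose for each interface a node of $X$ that it omits, and group the interfaces by this node. There are at most $|X|\le e$ groups. The common kernel of the group of $v$ contains the kernel of the projection to $X\setminus\{v\}$, which has positive rank.

For the third claim, let $|X|=r$, so that $e=2^r-1$. Partition $X$ into at most $h$ nonempty sets of size at most $\lceil r/h\rceil$. Assign each interface to a set $I$ containing a node that it omits.

Fix such a set $I$ and a truth assignment to $X\setminus I$. On the cells extending this assignment, put $+1$ or $-1$ according to the parity of the number of true nodes in $I$. Put zero elsewhere. This vector lies in $L(X)$ and is annihilated by every projection that omits a node of $I$. Different assignments give disjoint supports. The common kernel therefore has rank at least
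$$2^{r-|I|}\ge2^{r-r/h-1}\ge\tfrac12e^{1-1/h}.\qquad∎$$

**Proof of Theorem 4.4:** There are $O(1)$ pieces. Applying Lemma 4.2 from the leaves to the root gives the general bound.

For (a)–(c), use the canonical partition. By Lemma 3.2, in every piece with $e(P)=e$, each interface is a proper subset of $X$. Note also that $\eta(d,h)\le1/12$.

(a) Take $h=e$. Pieces with $e(P)=e$ have slack at least one by Lemma 4.3(2). All other pieces have $e(P)\le e-1$. Taking $\varepsilon=\eta(d,e)/2$ absorbs the logarithmic factors.

(b) Write $\eta=\eta(d,h)$. By Lemma 4.3(1), a piece with $e(P)\ge2$ has exponent at most
$$(1-\eta)e(P)+\eta\sigma\le e-\eta(e-\sigma).$$
The remaining pieces have exponent at most $1\le(1-\eta)e$. With one block, every dimension has the form $2^r-1$, so $\sigma<e$ implies $\sigma<e/2$.

(c) Take $h=\lceil1/\delta\rceil$ and $c=\eta(d,h)/2$. Pieces with $e(P)=e$ satisfy the bound by Lemma 4.3(3). All other pieces have $e(P)<e/2\le e-ce^{1-\delta}$. ∎

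## D Proof of Theorem 5.1

In this section, every $O(1)$ in an exponent is an absolute constant. We may assume that $n$ is large, so that any fixed power of $\log n$ is at most $n$. We may also assume $e\ge5$, since smaller cases can be enumerated.

**D.1 Multipoint Evaluation.** The following lemma uses the repeated modular reduction of Kedlaya and Umans [8].

**Lemma D.1** *Let $t$ be fixed and $B\le n$. Let $H$ be a polynomial in $t$ variables, of degree less than $B$ in each. Suppose that its coefficients, and the coordinates of $B^t$ given points, are nonnegative integers of $n^{O(1)}$ bits. Then $H$ can be evaluated at all the points in $B^tn^{O(1)}$ bit operations.*

**Proof:** The values have $n^{O(1)}$ bits, so it suffices to find them modulo all primes $p$ up to some bound $n^{O(1)}$. Fix $p$, and replace the coefficients and coordinates by their residues in $[0,p)$.

The resulting integer values are at most $B^tp^{1+tB}$, so they have $O(B\log n)$ bits. By Chebyshev's bound, they are determined by their residues modulo the primes $p'=O(B\log n)$.

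For each $p'$, tabulate the polynomial on $\mathbb F_{p'}^t$, substituting one variable at a time. This takes $O(B(B\log n)^t)$ field operations. Look up the given points, and apply Chinese remaindering first over $p'$ and then over $p$. ∎

**D.2 Degrees Three and Four.** Let $d\in\{3,4\}$. Add a known integer to $E$ so that $0\le E\le\Delta$ on $K(X)$, with $\Delta=O(n^d)$. Put $V(k)=\prod_i(n!/k_i!)$, where a factor is zero if $k_i\notin[0,n]$. It suffices to compute the integer polynomial
$$G(z)=\sum_{k\in K(X)}V(k)\,z^{E(k)}.$$

*Choice of moduli.* Let $T=\lceil n^{d/5}\log n\rceil$. Use the moduli $m=q_1q_2^2$, where $q_1,q_2$ are distinct primes in $[T,2T]$. Writing $\varphi$ for Euler's function, the prime number theorem gives
$$\sum_m\varphi(m)=\Omega(T^5/\log^2T)>\Delta.$$
The $m$-th cyclotomic polynomial has degree $\varphi(m)$ and divides $z^m-1$, and distinct cyclotomic polynomials are coprime. Hence the remainders of $G$ modulo the polynomials $z^m-1$ determine $G$. Rational linear algebra recovers it in $n^{O(1)}$ bit operations.

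Choose an integer $\Lambda>G(1)+1$ with $O(n\log n)$ bits. The coefficients of the remainder for $m$ are the base-$\Lambda$ digits of $G(\Lambda)\bmod(\Lambda^m-1)$. It remains to compute this residue.

*Coordinates.* List the cells block by block. Let $k^*$ place all entities in the last cell of their block. Take the vectors $\mathbf 1_i-\mathbf 1_{i+1}$, for consecutive cells of a block, as an ordered basis of $L(X)$. For $k\in K(X)$, the coordinates of $k-k^*$ are prefix sums of counts, so they lie in $[0,n]$.

Put $t=\lfloor(e-1)/2\rfloor$. Let $M_1$ and $M_2$ consist of the first $t$ and the last $t$ basis vectors. At least one basis vector lies between them, so they involve disjoint sets of cells. Division with remainder gives
$$k=a+q_1M_1x+q_2M_2y,\qquad x,y\in\{0,\dots,B-1\}^t,\qquad B=\lfloor n/T\rfloor+1.$$
Here $a$ records the remainders and the at most two middle coordinates, so it takes $O(T^{2t}n^2)$ values. Every count vector occurs exactly once. Every other vector that occurs has a negative entry, and so has $V(k)=0$.

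*The inner sum.* Fix $a$. By disjointness, $V(k)=V_1(x)V_2(y)$ for nonnegative integer functions $V_1,V_2$. In the expansion of $E(k)$, a monomial of degree at least one in $x$ and at least two in $y$ has a coefficient divisible by $q_1q_2^2$. Therefore
$$E(k)\equiv E_1(x)+E_2(y)+\sum_{i=1}^ty_iQ_i(x)\pmod m$$
for integer polynomials $E_1,E_2,Q_i$. Reduce their values into $[0,m)$, and define
$$H(\xi_1,\dots,\xi_t)=\sum_yV_2(y)\,\Lambda^{E_2(y)}\,\xi_1^{y_1}\cdots\xi_t^{y_t}.$$
Modulo $\Lambda^m-1$, the contribution of $a$ is
$$\sum_xV_1(x)\,\Lambda^{E_1(x)}\,H\big(\Lambda^{Q_1(x)},\dots,\Lambda^{Q_t(x)}\big).$$
All these integers have $n^{O(1)}$ bits. Lemma D.1 computes the sum in $B^tn^{O(1)}$ bit operations.

*Total.* There are $n^{O(1)}$ moduli, so the total time is
$$T^{2t}B^tn^{O(1)}=n^{(1+d/5)t+O(1)}\le n^{(5+d)e/10+O(1)}.$$
This gives $\theta=4/5$ for $d=3$ and $\theta=9/10$ for $d=4$.

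**D.3 Degree Three in Small Space.** Repeat D.2 with $T=\lceil n^{3/4}\log n\rceil$ and $m=q_1q_2$. Now $\sum_m\varphi(m)=\Omega(T^4/\log^2T)>\Delta$. Every monomial involving both $x$ and $y$ vanishes modulo $m$. The contribution of $a$ is therefore a product of two sums of $B^t$ terms, and each can be accumulated one term at a time. The space is $n^{O(1)}$, and the time is $T^{2t}B^tn^{O(1)}\le n^{7e/8+O(1)}$.

**D.4 Degree Five.** Take $T=\lceil n^{5/6}\log n\rceil$ and $m=q_1q_2q_3$, with three distinct primes in $[T,2T]$. Then $\sum_m\varphi(m)=\Omega(T^6/\log^3T)>\Delta$.

Choose three runs of $t=\lfloor(e-2)/3\rfloor$ consecutive basis vectors, skipping one vector between runs. As in D.2, write
$$k=a+q_1M_1x_1+q_2M_2x_2+q_3M_3x_3,$$
where $a$ now takes $O(T^{3t}n^4)$ values and $B=\lfloor n/T\rfloor+1$.

For fixed $a$, the weight $V(k)$ is a product of functions of the separate $x_i$. Every monomial of $E$ involving all three of them vanishes modulo $m$. Modulo $\Lambda^m-1$, the contribution of $a$ is thus the trace of a product of three $B^t\times B^t$ integer matrices with $n^{O(1)}$-bit entries. The total time is
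$$T^{3t}B^{\omega t}n^{O(1)}\le n^{(15+\omega)e/18+O(1)}.$$
This completes the proof of Theorem 5.1. ∎
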